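# The Largest Sum-Rate Gain of Coset Code Inner Bounds for Classical-Quantum Broadcast Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coset codes are known to enlarge the unstructured inner bound of the 3-user classical-quantum broadcast channel (3-CQBC). We ask by what factor they can raise its sum rate. For the coset code inner bounds of Gouiaa and Padakandla, we prove that the supremum of this factor over all 3-CQBCs is exactly $7/6$. For $K$ receivers we define a class of single-letter algebraic strategies, which covers those bounds and lets each receiver decode arbitrary linear combinations of nested coset codewords. Within this class, the largest sum-rate gain over single-letter superposition and binning is $1$ for $K=2$, is $7/6$ for $K=3$, and lies between $\ln K-3\ln\ln K-O(1)$ and $\ln K+1$ for large $K$. The lower bounds are obtained with linear codes on commuting channels.

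## I. Introduction

Körner and Marton [3] showed that codes with algebraic closure can outperform codes with independently drawn codewords. Such results are usually proved by exhibiting one rate point that the first kind of code attains and the second misses. They establish that structure helps, but do not say how much it can help. We determine this for the sum rate of broadcast channels.

In a $K$-user classical-quantum broadcast channel ($K$-CQBC), a transmitter (Tx) sends independent messages to $K$ receivers (Rxs) by preparing quantum states. The standard strategy combines superposition with Marton's binning [4], [5], and its single-letter region is called the *unstructured inner bound*. For three Rxs, Padakandla and Pradhan [2] improved on it by letting one Rx decode the sum of two interfering coset codewords. Gouiaa and Padakandla [1] carried this to the 3-CQBC in three steps, the last of which uses thirteen codebooks.

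How large can the improvement be? The separating examples in [1], [2] and [6] concern a corner point and give no bound valid for all channels. The corner point in [1, Ex. 1] does not even show a gain in sum rate, since binning to two Rxs matches its sum. To our knowledge the largest gain has not been studied.

We compare the two approaches through a class of *algebraic strategies* (Def. 2). It retains the covering and decoding inequalities of coset codes and one consequence of their closure. Let $\Gamma_K$ be the supremum, over $K$-CQBCs, of the ratio of the algebraic sum rate to the unstructured one. We prove that

$$\Gamma_2=1,\qquad \Gamma_3=\frac76,\qquad \ln K-3\ln\ln K-O(1)\le\Gamma_K\le\sum_{s=1}^K\frac1s .$$

In particular, on every 3-CQBC the unstructured bound retains at least $6/7$ of the sum rate of each bound in [1]. The simplest bound in [1] already makes this fraction tight.

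There are two difficulties. For the upper bounds, an arbitrary algebraic strategy must be imitated without structure, although its auxiliary variables may be nonuniform and dependent. With three Rxs we let the Rxs take turns at decoding everything that is shared, and code across the turns. With $K$ Rxs we serve a random subset and move all that it shares into time sharing. For the lower bounds, we must defeat every superposition order and every choice of auxiliary variables. We use a channel whose layers can be read only after the earlier layers are known. Serving many Rxs then forces the earlier layers into codebooks that many Rxs decode, and such codebooks have small total rate.

Several ingredients come from earlier work. Superposition and binning for $K$ Rxs are developed in [8], [9], and we follow the partial-order description of [8]. Describing a code by its redundancy follows the viewpoint of [10]. Our channel combines Shamir's secret sharing [11] with the collision argument behind the leftover hash lemma [12]. That coefficients hidden from the Tx obstruct precoding is familiar from [13]. The random subset argument resembles the logarithmic approximation for unique coverage [15].

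Our upper bounds compare single-letter strategies and are not converses for capacity. Indeed, Huang, Liu and Liu [7] have shown that two-letter coding can beat Marton's sum rate for two Rxs. Since $\Gamma_2=1$, no algebraic strategy on a single channel use reproduces their gain.

**Organization:** Sec. II states the problem and settles $K=2$. Sec. III presents the channels that give the lower bounds. The main results follow in three steps. Step I (Sec. IV) treats three Rxs. Steps II and III (Sec. V) give the upper and lower bounds for $K$ Rxs. Three propositions are proved in the appendices.

## II. Preliminaries and Problem Statement

### A. Notation and Problem Statement

Let $[K]=\{1,\dots,K\}$. A $K$-CQBC is a finite input set $\mathcal X$ together with density operators $\rho_x$ on a finite-dimensional space $\mathcal H_{Y_1}\otimes\cdots\otimes\mathcal H_{Y_K}$. Codes and achievability are defined as in [1].

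Auxiliary random variables are classical, finite and jointly distributed with the input $X$. Entropies are in bits and are evaluated on $\sum p(u,x)|u,x\rangle\langle u,x|\otimes\rho_x$. We use the chain rule and strong subadditivity without comment. Inequalities in published inner bounds are read as non-strict. A *down-set* of a partially ordered set is a subset that contains everything below each of its elements.

**Definition 1.** An *unstructured strategy* consists of (i) a finite partially ordered set $\mathcal P$ of codebooks, (ii) a random variable $Q_c$, a message rate $R_c\ge0$ and a bin rate $S_c\ge0$ for each $c\in\mathcal P$, and (iii) down-sets $\ell_1,\dots,\ell_K$ with union $\mathcal P$. Put $Q_a=(Q_c:c\in a)$ and $h_c=H(Q_c\mid Q_{c'}:c'<c)$. We require

$$\sum_{c\in a}S_c\ge\sum_{c\in a}h_c-H(Q_a)\tag{1}$$

for every down-set $a$, and

$$\sum_{c\in\ell_k\setminus a}(R_c+S_c)\le\sum_{c\in\ell_k\setminus a}h_c-H(Q_{\ell_k}|Q_a,Y_k)\tag{2}$$

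for every $k$ and every down-set $a\subseteq\ell_k$. The sum rate is $\sum_cR_c$, and $\mathsf U$ denotes its supremum.

Here each codebook is superposed on those below it, and Rx $k$ decodes the codebooks in $\ell_k$. Conditions (1) and (2) are the usual covering and packing bounds. We name the suprema over two subclasses.

- $\mathsf M$ uses only binning and time sharing. The order is $W<V_k$, Rx $k$ decodes $\{W,V_k\}$, and $R_W=S_W=0$.
- $\mathsf U_7$, for $K=3$, uses seven codebooks ordered by $W<Q_{ij}<V_i,V_j$, where $Q_{ij}=Q_{ji}$ and $S_W=0$. Rx $k$ decodes $V_k$ and everything below it. This is the sum rate of the region in [2, Sec. II-D] with Holevo informations, which is the unstructured inner bound of [1]. Its time-sharing variable is absorbed into $W$.

**Remark 1.** Non-unique decoding does not increase $\mathsf U$. Suppose Rx $k$ imposes (2) only for those $a$ that omit a codebook carrying its own message. Among the other down-sets $a\subseteq\ell_k$, take one that minimizes the right side of (2) minus the left, and make it the new $\ell_k$. All of (2) then holds. Codebooks that are no longer decoded carry no message and can be deleted.

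Now let $U_1,\dots,U_N$ take values in a field $\mathbb F$. Suppose the code for $U_j$ is a coset code of length $n$, generated by the first $\kappa_j$ rows of one full-rank matrix. Applying a subspace $L$ of linear forms to the codewords gives another coset code. Its redundancy per symbol is

$$\nu(L)=\frac{\log|\mathbb F|}{n}\sum_{t=1}^n\dim(L\cap L_t),$$

where $L_t$ consists of the forms that involve only those $U_j$ with $\kappa_j<t$. Each summand is supermodular in $L$. This is the only property of the codes that we keep.

Recall that a lattice $(\mathcal L,\vee,\wedge)$ is *modular* if $a\le c$ implies $a\vee(b\wedge c)=(a\vee b)\wedge c$. Lattices of subspaces, lattices of down-sets and their products are modular.

**Definition 2.** An *algebraic strategy* consists of

1. a finite modular lattice $\mathcal L$ with least element $0$;
2. random variables $(U_a:a\in\mathcal L)$ such that $U_0$ is constant, and $U_{a\vee b}$ and $(U_a,U_b)$ determine each other;
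3. a real function $\nu$ with $\nu(0)=0$ and $\nu(a\vee b)+\nu(a\wedge b)\ge\nu(a)+\nu(b)$;
4. elements $\ell_1,\dots,\ell_K\in\mathcal L$.

Put $V_k=U_{\ell_k}$ and $e(a)=H(U_a)-\nu(a)$. We require

$$e(a)\ge0\quad\text{for all }a,\tag{3}$$

$$\nu(\ell_k)-\nu(a)\ge H(V_k|U_a,Y_k)\quad\text{for all }k\text{ and }a\le\ell_k.\tag{4}$$

The *value* of the strategy is $e(\ell_1\vee\dots\vee\ell_K)$, and $\mathsf A$ denotes the supremum of the values.

One can think of $e(a)$ as the rate of the typical codewords for $U_a$. We do not claim that every value is achievable. The class serves as an envelope for the upper bounds, and the lower bounds will use actual codes.

**Proposition 1.** (a) Every unstructured strategy gives an algebraic strategy on the down-sets of $\mathcal P$, with $\nu(a)=\sum_{c\in a}(h_c-R_c-S_c)$. Its value is at least the sum rate. (b) Every rate triple in the inner bounds of Steps I, II and III of [1] satisfies $R_1+R_2+R_3\le\mathsf A$.

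*Proof.* See Appendix A. ∎

Our problem is to find $\Gamma_K=\sup\mathsf A/\mathsf U$, taken over all $K$-CQBCs with $\mathsf U>0$.

### B. A Basic Inequality and the 2-CQBC

Supermodularity of $\nu$ gives

$$e(a)+e(b)-e(a\vee b)-e(a\wedge b)\ge I(U_a;U_b|U_{a\wedge b})\ge0.\tag{5}$$

**Lemma 1.** For every $k$ and every $a\in\mathcal L$,

$$e(\ell_k\vee a)-e(a)\le H(V_k|U_a)-H(V_k|U_{\ell_k\wedge a},Y_k)\le I(V_k;Y_k|U_a).$$

This does not require (3).

*Proof.* Supermodularity and (4) give $\nu(\ell_k\vee a)-\nu(a)\ge\nu(\ell_k)-\nu(\ell_k\wedge a)\ge H(V_k|U_{\ell_k\wedge a},Y_k)$. This proves the first inequality. The second holds because $U_a$ determines $U_{\ell_k\wedge a}$. ∎

**Theorem 1.** In any algebraic strategy and for any $i\ne j$, the number $e(\ell_i\vee\ell_j)$ is at most the sum rate of an unstructured strategy for Rxs $i,j$ with one common and two private codebooks. Hence $\Gamma_2=1$.

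*Proof.* Put $C=U_{\ell_i\wedge\ell_j}$ and

$$D=I(V_i;Y_i|C)+I(V_j;Y_j|C)-I(V_i;V_j|C).$$

Two applications of Lemma 1 give

$$e(\ell_i\vee\ell_j)\le I(V_i;Y_i)+H(V_j|V_i)-H(V_j|C,Y_j)=I(C;Y_i)+D.$$

The same holds with $i$ and $j$ exchanged. Give the common codebook $C$ the message rate $\min\{I(C;Y_i),I(C;Y_j)\}$. If $D<0$, this suffices. Otherwise, add private codebooks of total rates $I(V_i;Y_i|C)$ and $I(V_j;Y_j|C)$, and spend $I(V_i;V_j|C)$ of their sum on binning. ∎

## III. The Source of the Gain

### A. A Channel with Locked Layers

**Example 1.** Fix integers $1\le n_1\le\dots\le n_m\le K$ and weights $w_1,\dots,w_m>0$. For a large parameter $\beta$, choose primes $q_i>K$ with

$$b_i:=\log q_i=\beta^{m+1-i}+O(1).$$

The input is a tuple of polynomials $(\varphi_1,\dots,\varphi_m)$, where $\varphi_i$ has degree less than $n_i$ over $\mathbb F_{q_i}$. We call $\varphi_i(k)$ the *share* of Rx $k$ in layer $i$. Write $Z_{k,i}=(\varphi_1(k),\dots,\varphi_i(k))$, with $Z_{k,0}$ empty.

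In each use, the channel selects layer $i$ with probability $w_i/b_i$, and otherwise erases all outputs. Having selected layer $i$, it draws a uniformly random function $\Lambda:\prod_{j<i}\mathbb F_{q_j}\to\mathbb F_{q_i}$. Rx $k$ obtains $i$ and

$$Y_{k,i}=\big(\Lambda,\ \varphi_i(k)+\Lambda(Z_{k,i-1})\big).$$

All output states commute. Each share is locked by the earlier shares of the same Rx. The Tx cannot precode for the lock, since it does not know $\Lambda$.

**Proposition 2.** On Ex. 1, linear codes achieve the sum rate $\sum_in_iw_i$. Moreover, $\mathsf A\ge\sum_in_iw_i$.

*Proof.* **Code structure:** For each $i$, take one linear code over $\mathbb F_{q_i}$, of rate just below $w_i$ bits, that is reliable at erasure probability $1-w_i/b_i$. A random generator matrix provides such a code.

**Encoding rule:** In layer $i$, encode independent messages for Rxs $1,\dots,n_i$ with this code. In each coordinate, interpolate $\varphi_i$ through the $n_i$ code symbols. The share sequence of any other Rx is a fixed linear combination of these codewords, so it is also a codeword.

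**Decoding:** Each Rx decodes its share sequences in the order $i=1,\dots,m$. At each layer it uses the earlier ones to remove the lock.

For the second claim, take the $\varphi_i$ independent and uniform. Let $\mathcal L$ consist of tuples $(L_i)$, where $L_i$ is a subspace of linear forms in the coefficients of $\varphi_i$. Put $\nu=\sum_i(b_i-w_i)\dim L_i$, so that $e=\sum_iw_i\dim L_i$. Let $\ell_k$ be spanned by evaluation at $k$ in each layer. For $a\le\ell_k$, each layer $i$ missing from $a$ contributes $w_i$ to $I(V_k;Y_k|U_a)$, which gives (4). The value is $\sum_in_iw_i$. ∎

### B. What Unstructured Codes Can Do

Take $K=3$ and two layers, with $(n_1,w_1)=(2,2)$ and $(n_2,w_2)=(3,1)$. Linear codes give the sum rate $7$.

An unstructured strategy has two natural options. It can serve two Rxs at rate $3$ each. Alternatively, it can rescale the three shares of layer 1 so that they add to zero, and write them as differences of independent codewords,

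$$Q_{12}-Q_{13},\qquad Q_{23}-Q_{12},\qquad Q_{13}-Q_{23},$$

as in the share conversion of [14]. Each Rx must then decode two codewords over a link of capacity $2$. Layer 1 therefore carries $3$ bits, and layer 2 carries $3$ more. Both options give $6$.

The next proposition bounds all unstructured strategies on Ex. 1.

**Proposition 3.** Fix $K$, $(n_i)$, $(w_i)$ and an integer $t\ge1$. For integers $K=N_0\ge N_1\ge\dots\ge N_m\ge0$, let $\gamma_i$ be the least of the following numbers that apply:

1. $N_{i-1}$;
2. $(n_i+t-1)/t$, if $N_{i-1}=N_i\ge n_i+t-1$;
3. $n_1$, if $i=1$.

Then, as $\beta\to\infty$, the channel of Ex. 1 satisfies

$$\mathsf U\le\max_{(N_i)}\sum_{i=1}^mw_i\gamma_i+o(1).$$

*Proof.* See Appendix B. There $N_i$ counts the Rxs that can confine their first $i$ shares to a short list. ∎

## IV. Step I: The Exact Gain for Three Receivers

In this section $\{i,j,k\}=[3]$.

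**Theorem 2.** Every 3-CQBC satisfies $\mathsf A\le\frac76\mathsf U_7$. Conversely, for every $\epsilon>0$ there is a commuting 3-CQBC with $\mathsf U\le6+\epsilon$ whose sum capacity is $7$ and is attained in the closure of the Step I bound of [1]. Hence $\Gamma_3=7/6$.

The proof uses the following statement about the four shared codebooks.

**Proposition 4.** Let $W,Q_{12},Q_{13},Q_{23}$ be any auxiliary random variables. Write $B$ for all four, and put $B_k=(W,Q_{ki},Q_{kj})$. For distinct $r,s\in[3]$, define

$$F(r,s)=H(B)-H(B_r|Y_r)-H(B_s|W,Q_{rs},Y_s),$$

$$G(r)=H(B)-\tfrac12\Big[H(B_r|W,Y_r)+\sum_{s\ne r}H(B_s|Y_s)\Big].$$

After possibly merging some of the $Q_{ij}$ into $W$, these four codebooks form an unstructured strategy with $S_W=0$ whose sum rate is at least the least of these nine numbers.

*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* We prove the upper bound in four parts and then show that it is tight.

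Fix an algebraic strategy of value $E$, and put $v_k=E-e(\ell_i\vee\ell_j)$. Thm. 1 gives

$$\mathsf U_7\ge E-v_k\qquad(k\in[3]).\tag{6}$$

We may therefore assume that every $v_k$ is positive. We shall construct a strategy of sum rate at least $(3E+v_1+v_2+v_3)/4$.

**Shared and private parts:** Put $a_k=\ell_k\wedge(\ell_i\vee\ell_j)$. Two uses of the modular law give

$$a_i\vee a_j=(\ell_i\vee a_j)\wedge(\ell_j\vee\ell_k)=(\ell_1\vee\ell_2)\wedge(\ell_1\vee\ell_3)\wedge(\ell_2\vee\ell_3).$$

Let $J$ be the random variable of this element, and let $A_k=U_{a_k}$ and $C_k=U_{\ell_i\wedge\ell_j}$. Thus $J$ is equivalent to each pair $(A_i,A_j)$. Also, $V_k$ determines $A_k$, and each of $A_i,A_j$ determines $C_k$. Define

$$P_k=H(V_k|J,V_1,\dots,V_{k-1})-H(V_k|A_k,Y_k),$$

$$P=P_1+P_2+P_3,\qquad\sigma=E-P,\qquad\chi_k=I(A_k;Y_k).$$

Since $(V_i,V_j)$ determines $J$, Lemma 1 gives $P_k\ge v_k>0$.

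Applying Lemma 1 to $\ell_i,\ell_j,\ell_k$ in turn gives

$$E\le H(V_1,V_2,V_3)-H(V_i|Y_i)-H(V_j|C_k,Y_j)-H(V_k|A_k,Y_k).$$

Subtracting $P=H(V_1,V_2,V_3|J)-\sum_rH(V_r|A_r,Y_r)$, we obtain

$$\sigma\le H(J)-H(A_i|Y_i)-H(A_j|C_k,Y_j)\tag{7}$$

for every ordering $(i,j,k)$.

The right side of (7) equals $\chi_i+H(A_j|A_i)-H(A_j|C_k,Y_j)$. We can replace $A_i$ by $C_k$ in the middle term, or $C_k$ by $A_i$ in the last, without decreasing it. These two replacements give

$$\sigma\le\chi_i+\chi_j,\qquad\sigma\le\chi_i+I(J;Y_j|A_i).\tag{8}$$

**Code structure of the shared layer:** Let $T\in[3]$ be independent of all the other variables, and put $W=(T,C_T)$. When $T=k$, put $Q_{ki}=A_i$ and $Q_{kj}=A_j$, and let $Q_{ij}$ be constant. In this mode Rx $k$ decodes $J$, while Rxs $i$ and $j$ decode $A_i$ and $A_j$. Thus $B$ is equivalent to $(T,J)$, and $B_r$ determines $A_r$ for every $r$.

The terms $H(T)$ cancel in $F$ and $G$. Each is therefore the average of its values $F_k$, $G_k$ in the modes $T=k$. From (7) and (8),

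$$F_k(i,j)\ge\sigma,\qquad F_k(i,k)=\chi_i+I(J;Y_k|A_i)\ge\sigma,\qquad F_k(k,i)=I(J;Y_k)\ge\chi_k.\tag{9}$$

The number $2G_k(j)$ is the right side of (7) plus $I(J;Y_k)$. The number $2G_k(k)$ is the right side of (7) plus $I(C_k;Y_j)+I(J;Y_k|C_k)$. By (8), $I(J;Y_k|C_k)\ge I(J;Y_k|A_i)\ge\sigma-\chi_i$, and likewise with $j$ in place of $i$. Hence

$$2G_k(j)\ge\sigma+\chi_k,\qquad 2G_k(k)\ge2\sigma-\min\{\chi_i,\chi_j\}.\tag{10}$$

**Rate of the shared layer:** We claim that Prop. 4 gives a sum rate of at least $3\sigma/4$ for a suitable distribution of $T$. This is trivial if $\sigma\le0$. Otherwise, label the Rxs so that $\chi_3$ is least.

*Case 1: $\chi_3\le\sigma/2$.* By (8), $\chi_1,\chi_2\ge\sigma/2$. Take $T$ uniform on $\{1,2\}$. By (9), each $F(r,s)$ is at least $\sigma$ in one mode and at least $\sigma/2$ in the other. By (10), each $G(r)$ is at least $3\sigma/4$ in both modes.

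*Case 2: $\chi_3>\sigma/2$.* Take $T$ uniform on $[3]$. Then (9) gives $F(r,s)\ge5\sigma/6$, and (10) gives

$$2G(k)\ge\sigma+\tfrac13\big(\chi_i+\chi_j+\sigma-\min\{\chi_i,\chi_j\}\big)\ge\tfrac32\sigma.$$

This proves the claim.

**The private layer:** Let $B'_k$ be what Rx $k$ decodes after the merging in Prop. 4. It determines $A_k$ and is a function of $(T,J)$. Superpose $V_k$ on it, with message rate $P_k$ and bin rate

$$H(V_k|B'_k)-H(V_k|J,V_1,\dots,V_{k-1})\ge0.$$

Add the private variables of any down-set to its shared part in increasing order of $k$. Each raises the entropy by at least $H(V_k|J,V_1,\dots,V_{k-1})$, so (1) continues to hold. The total rate of the new codebook is

$$H(V_k|B'_k)-H(V_k|A_k,Y_k)\le I(V_k;Y_k|B'_k).$$

Adding this to the packing bounds of the shared layer gives (2). Therefore

$$\mathsf U_7\ge P+\tfrac34\sigma=\tfrac14(3E+P)\ge\tfrac14(3E+v_1+v_2+v_3).\tag{11}$$

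Four times (11) plus the three inequalities (6) gives $7\mathsf U_7\ge6E$.

**Tightness:** Take the two-layer channel of Sec. III-B, and apply Prop. 3 with $t=2$. If $N_1=3$, then $\sum w_i\gamma_i\le2\cdot\frac32+3=6$. If $N_1\le2$, then $\sum w_i\gamma_i\le2\cdot2+2=6$. So $\mathsf U\le6+o(1)$.

In Step I of [1], take a uniform input with $U_2=2\varphi_1(2)$, $U_3=-\varphi_1(3)$ and $V_k=\varphi_2(k)$. These five variables are independent and uniform, and $U_2+U_3=\varphi_1(1)$. Give rate $2$ to each coset code and rate $1$ to each private code, with no binning. All the inequalities of that bound hold, and the rate triple is $(1,3,3)$.

Finally, $I(X;Y_1Y_2Y_3)\le\frac2{b_1}\cdot2b_1+\frac1{b_2}\cdot3b_2=7$. The sum capacity is therefore $7$. ∎

## V. The Gain for $K$ Receivers

### A. Step II: A Harmonic Upper Bound

**Theorem 3.** Every $K$-CQBC satisfies $\mathsf A\le\big(1+\frac12+\dots+\frac1K\big)\mathsf M$. In particular, $\Gamma_K\le\ln K+1$.

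*Proof.* Fix an algebraic strategy. For $\mathcal S\subseteq[K]$, put $\ell_{\mathcal S}=\bigvee_{k\in\mathcal S}\ell_k$ and $V_{\mathcal S}=(V_k:k\in\mathcal S)$. We first build a binning strategy that serves only $\mathcal S$. Its time-sharing variable is

$$W=\big(U_{\ell_k\wedge\ell_{\mathcal S\setminus k}}:k\in\mathcal S\big).$$

For each $k\in\mathcal S$, every component of $W$ is a function of $V_{\mathcal S\setminus k}$. Lemma 1 therefore gives

$$e(\ell_{\mathcal S})-e(\ell_{\mathcal S\setminus k})\le H(V_k|V_{\mathcal S\setminus k},W)-H(V_k|W,Y_k)=:g_k .$$

Note that $g_k=I(V_k;Y_k|W)-I(V_k;V_{\mathcal S\setminus k}|W)$.

For $k\in\mathcal S$ with $g_k>0$, use $V_k$ with message rate $g_k$ and bin rate $I(V_k;V_{\mathcal S\setminus k}|W)$. Make the other private codebooks trivial. The chain rule gives (1). Each nontrivial codebook has total rate $I(V_k;Y_k|W)$, which gives (2). Thus

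$$\mathsf M\ge\sum_{k\in\mathcal S}\big[e(\ell_{\mathcal S})-e(\ell_{\mathcal S\setminus k})\big].$$

Let $\bar e_s$ be the mean of $e(\ell_{\mathcal S})$ over the sets of size $s$. Averaging gives $\bar e_s-\bar e_{s-1}\le\mathsf M/s$. Since $\bar e_0=0$ and $\bar e_K$ is the value of the strategy, summing over $s$ proves the theorem. ∎

### B. Step III: A Matching Lower Bound

Thm. 3 uses no common messages. We now show that allowing every superposition order does not improve its leading term.

**Theorem 4.** For every large $K$ there is a commuting $K$-CQBC on which linear codes achieve the sum rate $\ln K-3\ln\ln K-o(1)$, while $\mathsf U\le1+O(1/\ln K)$. The value $\mathsf A$ is at least this sum rate, so

$$\Gamma_K\ge\ln K-3\ln\ln K-O(1).$$

*Proof.* Put $t=\lceil\ln^2K\rceil$ and $n_0=\lceil\ln^3K\rceil$. For each $n\in\{n_0,\dots,K\}$, let Ex. 1 have $K^3$ layers with $n_i=n$ and $w_i=K^{-3}n^{-2}$. Prop. 2 gives the sum rate

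$$\sum_{n=n_0}^K\frac1n\ge\ln\frac K{n_0},$$

and shows that $\mathsf A$ is at least this large.

Fix a sequence $(N_i)$ in Prop. 3. At most $K$ layers have $N_i<N_{i-1}$. Together they contribute at most $K\cdot K\cdot K^{-3}=1/K$ to $\sum w_i\gamma_i$. It remains to bound the layers with $N_i=N_{i-1}$.

Let $i^*$ be the first index with $N_i<n_i+t-1$, or $m+1$ if there is none. The remaining layers before $i^*$ have $\gamma_i\le(n_i+t-1)/t\le2n_i/t$. They contribute at most $(2\ln K)/t$.

If $i^*\le m$, put $n^*=n_{i^*}$. The remaining layers from $i^*$ onward have $\gamma_i\le N_{i^*}\le n^*+t-2$. They contribute at most

$$(n^*+t-2)\sum_{n\ge n^*}\frac1{n^2}\le\frac{n^*+t-2}{n^*-1}\le1+\frac t{n_0}.$$

The total is $1+O(1/\ln K)$. Finally, choose $\beta$ so that the $o(1)$ term in Prop. 3 is below $1/K$. ∎

**Remark 2.** The unstructured strategies built in Thms. 1–3 keep the distribution of $X$. The upper bounds therefore also hold under an average input cost. The extremal channels commute, so non-commuting outputs raise neither $\Gamma_3$ nor the leading term of $\Gamma_K$.

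**Remark 3.** The suprema are over unrestricted finite alphabets, and the alphabets in Ex. 1 are very large. We have not determined the gain for fixed alphabets or for weighted sum rates, nor the exact value of $\Gamma_K$ for $K\ge4$.

## Appendix A: Proof of Proposition 1

(a) The down-sets form a distributive, hence modular, lattice, and the stated $\nu$ is additive. With $U_a=Q_a$, condition (2) is (4). Condition (1) says that $e(a)\ge\sum_{c\in a}R_c$. This gives (3) and the claim about the value.

(b) We treat Step III in the notation of [1]. Steps I and II are handled in the same way with fewer codebooks.

For each $j$, the codes of $U_{ij}$ and $U_{kj}$ are nested over a field of size $\upsilon_j$. Their rates are $\rho=S_{ij}+T_{ij}$ and $\rho'=S_{kj}+T_{kj}$. Let $\mathcal L_j$ be the lattice of subspaces of linear forms in these two variables. Define $r$ to be $0$ on the zero subspace, $\rho$ and $\rho'$ on the two axes, $\max\{\rho,\rho'\}$ on the other lines, and $\rho+\rho'$ on the plane. Its values on two distinct lines add to at least $\rho+\rho'$. Hence $\nu_j(L)=\dim L\cdot\log\upsilon_j-r(L)$ is supermodular.

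Let $\mathcal L_0$ consist of the down-sets of the order in which $W$ lies below each of $Q_{12},Q_{23},Q_{31},V_1,V_2,V_3$. Define $\nu_0$ from the rates of these codebooks as in (a). Take $\mathcal L=\prod_{j=0}^3\mathcal L_j$ and $\nu=\sum_j\nu_j$. Let $\ell_j$ be the join of the variables that Rx $j$ decodes. Then $\ell_1\vee\ell_2\vee\ell_3$ is the top element.

The source coding bounds of [1] are indexed by the elements $a$ that contain $W$. Their sets $A,B$ and coefficients $\theta_j$ select the subspaces. They imply $e(a)\ge0$, and at the top element they imply $e\ge R_1+R_2+R_3$. For elements without $W$, use the same bounds together with $H(U_a)\ge H(U_a|W)$.

The channel coding bounds of Rx $j$ are indexed by the elements $a<\ell_j$, and they imply (4). The Step III inequalities differ from (3) and (4) only in entropy terms involving $W$ and the $Q$ variables, and each difference makes them more restrictive. Convex closure does not increase the largest sum rate. ∎

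## Appendix B: Proof of Proposition 3

Fix an unstructured strategy. Take $e$ as in Prop. 1(a), and put $V_k=Q_{\ell_k}$ and $b_{m+1}=1$. Constants in $O(\cdot)$ depend only on $K,m,t$ and the weights. They do not depend on $\beta$ or on the strategy.

**A counting inequality.** Let $\mathcal D$ be the family generated by $\emptyset,\ell_1,\dots,\ell_K$ under unions and intersections. Its size is $O(1)$. For $\mathcal S\subseteq[K]$, let $\theta_s(\mathcal S)\in\mathcal D$ be the set of codebooks decoded by at least $s$ Rxs in $\mathcal S$. Thus $\theta_0(\mathcal S)=\mathcal P$. Define

$$d_{k,1}=\theta_t([k-1]),\qquad d_{k,s}=\theta_1([k-1])\cup\theta_s([K])\quad(2\le s\le t).$$

Suppose that $\delta\ge0$ and $f(a\cup b)+f(a\cap b)\le f(a)+f(b)+\delta$ on $\mathcal D$. We claim that

$$t\,[f(\mathcal P)-f(\emptyset)]\le\sum_{k=1}^K\sum_{s=1}^t\big[f(\ell_k)-f(\ell_k\cap d_{k,s})\big]+2Kt\delta.\tag{12}$$

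The sets $\theta_s([k-1])$ and $\ell_k\cap\theta_{s-1}([k-1])$ have union $\theta_s([k])$ and intersection $\ell_k\cap\theta_s([k-1])$. Hence

$$f(\theta_s([k]))-f(\theta_s([k-1]))\le f(\ell_k\cap\theta_{s-1}([k-1]))-f(\ell_k\cap\theta_s([k-1]))+\delta.$$

Summing over $s\in[t]$ and $k\in[K]$ gives

$$\sum_{s=1}^t\big[f(\theta_s([K]))-f(\emptyset)\big]\le\sum_k\big[f(\ell_k)-f(\ell_k\cap d_{k,1})\big]+Kt\delta.$$

For $2\le s\le t$, adjoining $\ell_1,\dots,\ell_K$ to $\theta_s([K])$ one at a time gives

$$f(\mathcal P)-f(\theta_s([K]))\le\sum_k\big[f(\ell_k)-f(\ell_k\cap d_{k,s})\big]+K\delta.$$

Since $\theta_1([K])=\mathcal P$, adding these inequalities proves (12).

**The codebooks are nearly independent.** We have $e(\ell_k)\le I(V_k;Y_k)\le\sum_iw_i$. By (3) and (5), both $e(a\cup b)$ and $e(a\cap b)$ lie in $[0,e(a)+e(b)]$. So $e=O(1)$ on $\mathcal D$, and (5) gives

$$I(Q_a;Q_b|Q_{a\cap b})=O(1)\qquad(a,b\in\mathcal D).\tag{13}$$

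**The Rxs that know their shares.** For $0\le i\le m$, define the random set

$$\mathcal K_i=\big\{k:\ p(Z_{k,i}|V_k)\ge2^{-b_{i+1}}\big\},$$

where the conditional probability is evaluated at the realized values. For large $\beta$ we have $[K]=\mathcal K_0\supseteq\dots\supseteq\mathcal K_m$. Put $N_i=|\mathcal K_i|$ and $\Pi=(\mathcal K_0,\dots,\mathcal K_m)$. Then $H(\Pi)=O(1)$.

A subscript $\pi$ denotes conditioning on $\Pi=\pi$. Put

$$\delta_\pi=\sum_{a,b\in\mathcal D}I_\pi(Q_a;Q_b|Q_{a\cap b}).$$

Conditioning on $\Pi$ changes a mutual information by at most $H(\Pi)$, so (13) gives $\mathbb E\delta_\Pi=O(1)$.

For a fixed layer $i$, let $f_\pi(a)=H_\pi(\varphi_1,\dots,\varphi_i|Q_a)$. The function $a\mapsto H_\pi(\varphi_1,\dots,\varphi_i,Q_a)$ is submodular, and therefore

$$f_\pi(a\cup b)+f_\pi(a\cap b)\le f_\pi(a)+f_\pi(b)+\delta_\pi\qquad(a,b\in\mathcal D).\tag{14}$$

Now put $J_{k,s,i}(\pi)=I_\pi(V_k;Y_{k,i}|Q_{\ell_k\cap d_{k,s}})$. Apply (12) to $e$ with $\delta=0$, then use (4) and the definition of the channel. This gives

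$$t\sum_cR_c\le\sum_{k,s}I(V_k;Y_k|Q_{\ell_k\cap d_{k,s}})\le\sum_i\frac{w_i}{b_i}\Big[\mathbb E\sum_{k,s}J_{k,s,i}(\Pi)+O(1)\Big].\tag{15}$$

Fix $i$. Call a nonnegative function of $\pi$ *negligible* if its mean is $O(b_{i+1})$. Since $b_{i+1}/b_i\to0$, it suffices by (15) to show that $\sum_{k,s}J_{k,s,i}\le t\gamma_ib_i$ up to negligible terms. We verify this for each of the three candidates for $\gamma_i$.

**Bound 1.** Each $J_{k,s,i}$ is at most $b_i$, because $\Lambda$ is independent of the input and the auxiliary variables. We show that the terms with $k\notin\mathcal K_{i-1}$ are negligible.

For such a $k$, condition on $V_k=v$ and $\Pi=\pi$, and put $p=\Pr(\Pi=\pi|V_k=v)$. Every value of $Z_{k,i-1}$ then has probability at most $2^{-b_i}/p$. Take two conditionally independent inputs and a common $\Lambda$. If their values of $Z_{k,i-1}$ differ, their locked shares agree with probability $2^{-b_i}$. The overall collision probability is thus at most $2^{1-b_i}/p$.

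Shannon entropy dominates collision entropy. By Jensen's inequality, the locked share therefore has entropy at least $b_i-1-\log(1/p)$ given $\Lambda$. Hence

$$J_{k,s,i}(\pi)\le1+\mathbb E\big[\log(1/p)\,\big|\,\Pi=\pi\big].$$

The right side has mean $1+H(\Pi|V_k)=O(1)$. Only $tN_{i-1}$ terms remain.

**Bound 2.** Suppose $N_{i-1}=N_i\ge n_i+t-1$, so that $\mathcal K_{i-1}=\mathcal K_i$. Let $\mathcal S$ consist of the $n_i+t-1$ smallest elements of $\mathcal K_i$.

For $k\in\mathcal K_i$, given $V_k$ and $\Pi=\pi$, the tuple $Z_{k,i}$ takes at most $2^{b_{i+1}}$ values. Any $n_i$ of these tuples determine $\varphi_1,\dots,\varphi_i$ by interpolation. So $f_\pi\big(\bigcup_{k\in\mathcal S'}\ell_k\big)\le n_ib_{i+1}$ for every $\mathcal S'\subseteq\mathcal S$ of size $n_i$.

The intersection of all these unions is $\theta_t(\mathcal S)$. Repeated use of (14), together with $f_\pi\ge0$, shows that $f_\pi(\theta_t(\mathcal S))$ is negligible.

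If $d=d_{k,s}$ contains $\theta_t(\mathcal S)$, then

$$J_{k,s,i}\le I_\pi(V_k;\varphi_1,\dots,\varphi_i|Q_{\ell_k\cap d})\le I_\pi(V_k;Q_d|Q_{\ell_k\cap d})+f_\pi(d)\le\delta_\pi+f_\pi(\theta_t(\mathcal S)).$$

This covers all $s\ge2$, and also $s=1$ with $k\in\mathcal K_i\setminus\mathcal S$. The terms with $k\notin\mathcal K_i$ were treated under Bound 1. Only the $n_i+t-1$ terms with $s=1$ and $k\in\mathcal S$ remain.

**Bound 3.** For $i=1$, data processing gives $J_{k,s,1}\le f_\pi(\ell_k\cap d_{k,s})-f_\pi(\ell_k)$. By (12) and (14),

$$\sum_{k,s}J_{k,s,1}\le t\,[f_\pi(\emptyset)-f_\pi(\mathcal P)]+2Kt\delta_\pi\le tn_1b_1+2Kt\delta_\pi.$$

This completes the proof. ∎

## Appendix C: Proof of Proposition 4

We first choose total codebook rates $r_0,r_{12},r_{13},r_{23}\ge0$ that satisfy (2). We then split them into message and bin rates. As in Sec. IV, $\{i,j,k\}=[3]$.

**Packing.** For Rx $k$, condition (2) reads

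$$r_{ki}\le x_{ki},\qquad r_{kj}\le x_{kj},\qquad r_{ki}+r_{kj}\le y_k,\qquad r_0+r_{ki}+r_{kj}\le z_k,$$

where

$$x_{ki}=H(Q_{ki}|W)-H(B_k|W,Q_{kj},Y_k),$$

$$y_k=H(Q_{ki}|W)+H(Q_{kj}|W)-H(B_k|W,Y_k),\qquad z_k=y_k+I(W;Y_k).$$

These numbers satisfy $0\le x_{ki}\le y_k\le z_k$.

Maximize $r_0+r_{12}+r_{13}+r_{23}$. By linear programming duality, the maximum equals the least cost of a fractional cover of the four codebooks by the constraints. Let $\xi_{ki},\eta_k,\zeta_k$ be the weights on $x_{ki},y_k,z_k$ in an optimal cover.

We may assume that each codebook is covered exactly once. To arrange this, first move weight from $z$-constraints to $y$-constraints until $W$ is covered once. The $z$-constraints then cover each $Q_{ij}$ at most once. Any excess on $Q_{ij}$ can be removed by lowering an $x$-weight, or by moving weight from a $y$-constraint to the $x$-constraint for its other codebook. None of these changes raises the cost.

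An exact cover satisfies $\sum_k\zeta_k=1$ and $\zeta_k=\eta_i+\eta_j+\xi_{ij}+\xi_{ji}$. Its cost is therefore

$$\sum_k2\eta_k\,\frac{y_k+z_i+z_j}2+\sum_{i\ne j}\xi_{ij}(x_{ij}+z_k),\qquad\text{with }\sum_k2\eta_k+\sum_{i\ne j}\xi_{ij}=1.$$

Put $\Delta=\sum_{i<j}H(Q_{ij}|W)-H(B|W)$. Substitution gives

$$x_{ij}+z_k-\Delta=F(k,i),\qquad\tfrac12(y_k+z_i+z_j)-\Delta=G(k).$$

Take optimal rates, and put $e(a)=H(Q_a)-\sum_{c\in a}(h_c-r_c)$. Then $e(\mathcal P)=\sum_cr_c-\Delta$ is a convex combination of the nine numbers in the statement, and so is at least their minimum. Both (5) and Lemma 1 apply to $e$, since neither uses (3).

**Merging.** Let $a^*$ minimize $e$ over the nonempty down-sets. Replace $W$ by $Q_{a^*}$, with rate $r'_0=\max\{e(a^*),0\}$. Make the other codebooks in $a^*$ trivial, with rate zero. Give each $c\notin a^*$ the rate $r'_c=e(a^*\cup\{c\})-e(a^*)\ge0$. For nonempty down-sets $b$, the new function is

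$$e'(b)=e(b\cup a^*)-e(a^*)+r'_0.$$

In particular, $e'(\mathcal P)\ge e(\mathcal P)$.

Write $Q'_b$ and $B'_k$ for the new variables. Condition (2) becomes $e'(\ell_k)-e'(b)\le I(B'_k;Y_k|Q'_b)$ for down-sets $b\subseteq\ell_k$. For nonempty $b$, this is Lemma 1 at $b\cup a^*$. For $b=\emptyset$ and $e(a^*)\le0$, it follows from the case $b=\{W\}$. For $b=\emptyset$ and $e(a^*)>0$, inequality (5) and the choice of $a^*$ give

$$e'(\ell_k)=e(\ell_k\cup a^*)\le e(\ell_k)+e(a^*)-e(\ell_k\cap a^*)\le e(\ell_k)\le I(B'_k;Y_k).$$

**Covering.** For a set $D$ of $Q$-codebooks, put $g(D)=e'(\{W\}\cup D)-r'_0$. This function is submodular and vanishes at $\emptyset$. It is nonnegative by the choice of $a^*$. Hence $\bar g(D)=\min_{D'\supseteq D}g(D')$ is a polymatroid rank function, and it equals $g$ on the full set.

A base of this polymatroid [16] gives numbers $R_{ij}\ge0$ with $\sum_{c\in D}R_c\le g(D)$ for all $D$, and with equality on the full set. In particular, $R_{ij}\le r'_{ij}$.

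Put $R_W=r'_0$, $S_W=0$ and $S_{ij}=r'_{ij}-R_{ij}$. Then $\sum_{c\in a}R_c\le e'(a)$ for every down-set $a$, which is (1). The sum rate is $e'(\mathcal P)\ge e(\mathcal P)$. ∎
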